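\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\stmt}[2]{\par\medskip{\bf #1}\ {\sl #2}\par\medskip}
\newcommand{\head}[1]{\par\medskip{\bf #1}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\begin{document}
\parindent 16pt
\title{\Large\bf An exact pre-order principle and set-valued Ekeland variational principles without scalarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{124mm}
{\bf Abstract.} Qiu's revised pre-order principle (arXiv:1405.1522) yields a strong minimal point from a monotone scalar function and from lower bounds for certain decreasing sequences. We replace the condition on sequences by a Baire category condition, which is necessary and sufficient. At the same time, we replace the scalar function by an arbitrary map into a Souslin space with a Souslin relation that has no decreasing $\omega_1$-sequence. These are exactly the Souslin relations for which the principle holds, and they are characterized by one forbidden order on a compact metric space. They include the strict parts of all $G_\delta$ quasi orders, and also cone orders which have no lexicographic scalarization of any countable length. As applications, we obtain necessary and sufficient forms of set-valued Ekeland variational principles that need neither lower boundedness nor a separating functional.
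\end{minipage}
\end{center}

\section*{\large\bf 1. Introduction}

\hspace*{\parindent}In [15, Theorem 2.1], Qiu revised his pre-order principle of [14] and derived from it many set-valued Ekeland variational principles (briefly, EVPs). The principle concerns a transitive relation and a monotone extended real-valued function $\eta$. It assumes that (A) $\eta$ has a finite infimum, (B) $\eta$ drops below each point of finite value that dominates two different points, and (C) decreasing sequences along which $\eta$ is almost minimized have lower bounds. Hamel and Z\u{a}linescu [6, Theorem 3.4 and Remark 3.1] weakened (C) and showed that Qiu's theorem follows from a sharpened Br\'ezis--Browder principle [3]. They also discuss the removal of boundedness, due to Ursescu and Turinici. In another direction, Turinici [18] used countably many scalar functions, and Flores-Baz\'an, Guti\'errez and Novo [5] used maps into partially ordered spaces with a separability condition on chains. All these principles ask that decreasing sequences, or specified ones among them, have lower bounds.

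In this paper, we determine what can replace that requirement. The answer is that the set be of second category for the topology of lower sets. This condition follows from the existence of lower bounds for decreasing sequences [18, Proposition 5], but it can hold when (A) and (C) are not satisfied by any function. Its sufficiency for a monotone real function is elementary, and is familiar from the theory of Baire trees (see [8]). Our main result is that it suffices for every map into a Souslin relation without decreasing $\omega_1$-sequences. The usual transfinite induction is not available here, since it may stop at the first limit ordinal. We also show that neither the category condition nor the condition on $\omega_1$-sequences can be weakened, and that the theorem is false without the Souslin assumption.

Section 2 contains the principle and the proof of its sharpness. In Sections 3 and 4, we use it to improve [15, Theorems 3.1, 4.1 and 4.2].

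\section*{\large\bf 2. An exact pre-order principle}

\hspace*{\parindent}Following [15], a pre-order $\preceq$ on a nonempty set $X$ is a transitive relation. Put
$$S(x)=\{y\in X:\ y\preceq x\},\qquad S[x]=S(x)\cup\{x\}.$$
Then $y\in S[x]$ implies $S(y)\subset S(x)$ and $S[y]\subset S[x]$. A point $\hat x$ is {\it strong minimal} if $S(\hat x)\subset\{\hat x\}$. A set $W\subset X$ is a {\it lower set} if $S(x)\subset W$ for all $x\in W$. The main example is $W=S(x_0)$.

\head{Definition 2.1.} Let $W$ be a nonempty lower set. A set $E\subset W$ is {\it dense} in $W$ if it meets $S[x]$ for every $x\in W$. We say that $W$ is {\it of second category} if every sequence of dense lower subsets of $W$ has a common point. We say that $W$ is {\it Baire} if $S[x]$ is of second category for every $x\in W$.
\medskip

A Souslin space is a Hausdorff space which is a continuous image of a Polish space (possibly empty). Countable sums, countable products and Borel subsets of Souslin spaces are Souslin; see [2, Section 6.6]. Separable Fr\'echet spaces are examples, and so are the duals of separable Banach spaces in the weak$^*$ topology.

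\head{Definition 2.2.} A {\it scale} is a set $Z$ with a binary relation $<$. It is {\it short} if there is no family $(z_\alpha)_{\alpha<\omega_1}$ with $z_\beta<z_\alpha$ whenever $\alpha<\beta$. Here $\omega_1$ is the first uncountable ordinal. It is a {\it Souslin scale} if $Z$ and the subspace $\{(z',z):z'<z\}$ of $Z\times Z$ are Souslin spaces. Given a map $\eta:W\to Z$, we call $x\in W$ a {\it descent point} if there is $x'\in S[x]$ such that
$$\eta(z)<\eta(x),\qquad\forall z\in S[x'].\eqno{(2.1)}$$

A quasi ordered set $(Z,\le)$, that is, a set with a reflexive and transitive relation, is always regarded as a scale through its strict part: $z'<z$ means $z'\le z$ and $z\not\le z'$. Thus $[-\infty,+\infty]$ is a short Souslin scale. If $\eta$ is a monotone map into a quasi ordered set, then $x$ is a descent point iff $\eta(z)<\eta(x)$ for some $z\in S(x)$.

\stmt{Theorem 2.1.}{Let $(X,\preceq)$ be a pre-order set, $W\subset X$ a nonempty lower set and $\eta:W\to Z$ any map. Assume that

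{\rm (A$^*$)} $Z$ is a short Souslin scale.

\noindent Consider the conditions

{\rm (B$^*$)} if $x\in W$ and $S(x)$ contains two different points, then $S[x]$ contains a descent point;

{\rm (C$^*$)} $W$ is of second category.

\noindent Then the following statements hold.

{\rm (I)} Under {\rm (C$^*$)}, there is $u\in W$ such that $S[u]$ contains no descent point. In particular, if $Z$ is partially ordered and $\eta$ is monotone, then $\eta$ is constant on $S[u]$.

{\rm (II)} Under {\rm (B$^*$)}, there is $\hat x\in W$ with $S(\hat x)\subset\{\hat x\}$ if and only if {\rm (C$^*$)} holds.}

We need three lemmas. The first is a case of the Banach category theorem.

\stmt{Lemma 2.1.}{If $W$ is of second category, then $S[x]$ is Baire for some $x\in W$.}

{\bf Proof.} Otherwise, the set $E$ of all $x\in W$ for which $S[x]$ is not of second category is dense in $W$. Take a maximal $M\subset E$ such that the sets $S[x]$, $x\in M$, are pairwise disjoint. By maximality, their union is dense in $W$. For $x\in M$, choose dense lower subsets $U^x_n$ of $S[x]$ with $\bigcap_nU^x_n=\emptyset$. The sets $U_n=\bigcup_{x\in M}U^x_n$ are dense lower subsets of $W$. By disjointness they have no common point, a contradiction.\eop

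Next we construct an order which will serve as a test for all Souslin scales. Let $T(m)$ be the set of words $t$ in the letters $0,1$ with length $1\le|t|\le m$. Write $s\sqsubset t$ if $s$ is a proper initial segment of $t$, and $s\sqsubseteq t$ if equality is allowed. Let $t|j$ be the initial segment of $t$ of length $j$. We list $T(m)$ lexicographically, each word preceding its proper extensions. A word is {\it null} if all its letters are $0$. Every null word precedes every word that is not null.

Define recursively
$$T_1=T(1),\qquad m_n={\rm card}\,T_n,\qquad T_{n+1}=T(m_n).$$
For $t\in T_n$, let $r_n(t)\in\{1,\dots,m_n\}$ be the position of $t$ in the list. Put
$$K=\Big\{a\in\prod_{n\ge1}T_n:\ |a_{n+1}|=r_n(a_n),\ \forall n\Big\}.$$
This is a compact metrizable space. Call a finite sequence {\it admissible} if it obeys the same rule on lengths. Each admissible sequence extends to a point of $K$, and the sets of such extensions form a base of $K$. For $a,b\in K$, and likewise for admissible sequences,
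$$a_n\ \hbox{precedes}\ b_n\quad\Longrightarrow\quad|a_{n+1}|<|b_{n+1}|.\eqno{(2.2)}$$
Define a transitive and irreflexive $F_\sigma$ relation on $K$ by
$$b\lhd a\quad\Longleftrightarrow\quad a_n\sqsubset b_n\ \hbox{for all sufficiently large}\ n.$$
Let $K_0$ be the set of $a\in K$ such that $a_n$ is null for infinitely many $n$. It is a dense $G_\delta$ subset of $K$.

\stmt{Lemma 2.2.}{{\rm (i)} Let $a^1,a^2,\dots\in K_0$, where for each $k$ either $a^{k+1}=a^k$ or $a^{k+1}\lhd a^k$. Then $\{b\in K_0:\ b\lhd a^k,\ \forall k\}$ is topologically dense in $K$.

{\rm (ii)} The scale $(K,\lhd)$ is not short.

{\rm (iii)} Every comeager subset of $K$ contains points $a,b$ with $b\lhd a$.}

{\bf Proof.} (i) Let $(b_1,\dots,b_N)$ be admissible. Choose $N<i_1<j_1<i_2<j_2<\cdots$ such that $a^k_{i_k}$ and $a^k_{j_k}$ are null and
$$a^k_n\sqsubseteq a^{k+1}_n,\qquad\forall n\ge i_{k+1}.\eqno{(2.3)}$$
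We define $b_n$ for $n>N$ recursively, always with the required length $r_{n-1}(b_{n-1})$. For $n<i_1$ it is arbitrary. For $n=i_k$ it is the word $0\cdots01$. For $i_k<n<i_{k+1}$ it is $a^k_n$ followed by zeros.

The last rule is legitimate. Indeed, $a^k_{i_k}$ is null, so it precedes $b_{i_k}$. By (2.2) and induction, $|a^k_n|<|b_n|$ and $a^k_n\sqsubset b_n$ for $i_k<n<i_{k+1}$. For $n=i_{k+1}$, the word $a^k_n$ is null by (2.3), and it is shorter than $b_n=0\cdots01$ by (2.2). Hence $a^k_n\sqsubset b_n$ for $i_k<n\le i_{k+1}$. Together with (2.3), this gives $a^k_n\sqsubset b_n$ for all $n>i_k$. Finally, each $b_{j_k}$ is null, so $b\in K_0$.

(ii) Start from any point of $K_0$ and use transfinite induction. At a countable stage $\beta>0$, apply (i) along a nondecreasing cofinal sequence in $\beta$.

(iii) Let $U_1,U_2,\dots$ be dense open subsets of $K$. Start with $a_1=0$ and $b_1=1$. Suppose that $a$ and $b$ are defined up to $n$ and that $a_n$ precedes $b_n$. By (2.2), any admissible continuation of $a$ can be matched by a continuation of $b$ with $a_i\sqsubset b_i$ at each new index $i$: append zeros to $a_i$. Likewise, any admissible continuation of $b$ can be matched by one of $a$: truncate $b_i$ to the required length. At step $k$, first lengthen $a$ so that all its extensions lie in $U_k$, and match it. Then do the same for $b$. The resulting points lie in $\bigcap_kU_k$, and $b\lhd a$.\eop

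The next lemma is the main step.

\stmt{Lemma 2.3.}{Let $W$ be Baire, $Z$ a Souslin scale and $\eta:W\to Z$ a map whose descent points are dense in $W$. Then there is a continuous map $h:K\to Z$ such that
$$b\lhd a\quad\Longrightarrow\quad h(b)<h(a).\eqno{(2.4)}$$}

{\bf Proof.} Let $E$ be the set of descent points. For each $y\in E$, fix $y'\in S[y]$ as in (2.1).

{\it Step 1. Large sets of tuples.} Let $E^0$ consist of the empty tuple. For $A\subset E^m$, $m\ge1$, and $y\in E$, put $A_y=\{w\in E^{m-1}:(y,w)\in A\}$. We define by induction on $m$ when $A\subset E^m$ is {\it large at} $x\in W$. For $m=0$, this means $A\ne\emptyset$. For $m\ge1$, it means that for every $u\in S[x]$,
$$\exists\,y\in E\cap S[u],\ \exists\,v\in S[y']\ \hbox{ such that }A_y\hbox{ is large at }v.\eqno{(2.5)}$$
A set which is large at $x$ is large at every point of $S[x]$. Immediate inductions show that such a set is nonempty, that its supersets are large at $x$, and, since $E$ is dense, that $E^m$ is large at every point. We prove four further properties by induction on $m$. Each is trivial for $m=0$.

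\smallskip
(L1) {\sl If $A=\bigcup_{k\ge1}A^k\subset E^m$ is large at $x$, then some $A^k$ is large at some point of $S[x]$.}

Suppose not. Let $U_k$ be the set of $u\in S[x]$ at which (2.5) fails for $A^k$. It is a lower set, and by our supposition it is dense in $S[x]$. As $W$ is Baire, there is $u\in\bigcap_kU_k$. Take $y$ and $v$ as in (2.5) for $A$ and this $u$. By induction, some $(A^k)_y$ is large at a point of $S[v]\subset S[y']$. This contradicts $u\in U_k$.

\smallskip
(L2) {\sl If $A\subset E^m$ and $B\subset E^l$ are large at $x$, then so is $A\times B$.}

Given $u\in S[x]$, take $y$ and $v$ as in (2.5). Since $v\in S[x]$, the set $B$ is large at $v$. By induction, so is $(A\times B)_y=A_y\times B$.

\smallskip
(L3) {\sl If $A\subset E^m$ is large at $x$, then so is}
$$A\langle x\rangle=\{(y_1,\dots,y_m)\in A\cap S[x]^m:\ \eta(y_j)<\eta(y_i)\ \hbox{whenever}\ i<j\}.$$

Given $u\in S[x]$, take $y$ and $v$ as in (2.5). By induction, $A_y\langle v\rangle$ is large at $v$. Since $y\in S[x]$ and $S[v]\subset S[y']\subset S[x]$, (2.1) gives $A_y\langle v\rangle\subset(A\langle x\rangle)_y$.

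\smallskip
For $A\subset E^m$, let $A^\sharp$ be the set of families $(y_t)_{t\in T(m)}$ in $E$ such that
$$(y_{s|1},\dots,y_{s|m})\in A\quad\hbox{for every word $s$ of length $m$}.$$
We regard these families as tuples, using the lexicographic list. For $m=0$, put $A^\sharp=A$.

\smallskip
(L4) {\sl If $A\subset E^m$ is large at $x$, then so is $A^\sharp$.}

Put $C=\{(y,w):y\in E,\ w\in(A_y)^\sharp\}$. By (2.5) and induction, $C$ is large at $x$. The list $T(m)$ consists of the word $0$, the words $0t$, the word $1$ and the words $1t$, where $t$ runs through $T(m-1)$. Hence $A^\sharp=C\times C$, and (L2) applies.

\smallskip
{\it Step 2. A sequence of large sets.} Take complete separable metric spaces $P_1,P_2$ and continuous surjections
$$\pi_1:P_1\to Z,\qquad\pi_2:P_2\to\{(z',z):z'<z\}.$$
For $y\in E$, choose $\varphi(y)\in P_1$ with $\pi_1(\varphi(y))=\eta(y)$. For $y,z\in E$ with $\eta(z)<\eta(y)$, choose $\psi(z,y)\in P_2$ with $\pi_2(\psi(z,y))=(\eta(z),\eta(y))$.

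We construct sets $A_n\subset E^{T_n}=E^{m_n}$, each large at some point, with the following properties:

(1) $A_{n+1}\subset A_n^\sharp$;

(2) $\eta(y_t)<\eta(y_s)$ whenever $y\in A_n$ and $s$ precedes $t$ in $T_n$;

(3) each map $y\mapsto\varphi(y_t)$, and each map $y\mapsto\psi(y_t,y_s)$ with $s$ preceding $t$, sends $A_n$ to a set of diameter at most $2^{-n}$.

Begin with $E^{T_1}$ if $n=1$, and with $A_{n-1}^\sharp$ if $n>1$. By Step 1, this set is large at some point. By (L3), we may shrink it so that (2) holds. Both $P_1$ and $P_2$ are countable unions of sets of diameter at most $2^{-n}$, and (3) involves finitely many maps. So the set obtained is a countable union of sets satisfying (3). By (L1), one of them is large at some point. Call it $A_n$.

\smallskip
{\it Step 3. Passage to the limit.} Pick $y^n\in A_n$ for each $n$. Let $b\in K$, and extend $b_{n+1}$ to a word $s$ of length $m_n$. By (1), the family
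$$z_t=y^{n+1}_{s|r_n(t)},\qquad t\in T_n,$$
belongs to $A_n$. Since $|b_{n+1}|=r_n(b_n)$, we have $z_{b_n}=y^{n+1}_{b_{n+1}}$. By (3), the distance from $\varphi(y^n_{b_n})$ to $\varphi(y^{n+1}_{b_{n+1}})$ is at most $2^{-n}$. Thus the locally constant maps $b\mapsto\varphi(y^n_{b_n})$ converge uniformly on $K$. Composing their limit with $\pi_1$, we obtain a continuous map $h:K\to Z$ with
$$h(b)=\lim_{n\to\infty}\eta(y^n_{b_n}).$$

Now let $b\lhd a$, and let $n$ be so large that $a_i\sqsubset b_i$ for all $i\ge n$. The word $s$ above also extends $a_{n+1}$, so the same family $z$ satisfies $z_{a_n}=y^{n+1}_{a_{n+1}}$. By (2), the points $w_n=\psi(y^n_{b_n},y^n_{a_n})$ are defined for such $n$. By (3), the distance from $w_n$ to $w_{n+1}$ is at most $2^{-n}$. Hence $w_n$ converges to some $w\in P_2$. As $Z$ is Hausdorff,
$$\pi_2(w)=\lim_{n\to\infty}\big(\eta(y^n_{b_n}),\eta(y^n_{a_n})\big)=(h(b),h(a)).$$
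Therefore $h(b)<h(a)$.\eop

{\bf Proof of Theorem 2.1.} (I) By Lemma 2.1, some $S[x]\subset W$ is Baire. If (I) fails, the descent points are dense in $S[x]$, and Lemma 2.3 gives a map $h$ satisfying (2.4). By Lemma 2.2(ii), $Z$ is not short. This contradicts (A$^*$).

(II) Assume (C$^*$) and take $u$ as in (I). By (B$^*$), $S(u)$ has at most one point. We finish as in [15]. If $S(u)=\emptyset$, take $\hat x=u$. If $S(u)=\{v\}$, then $S(v)\subset S(u)=\{v\}$, and we take $\hat x=v$. Conversely, if $\hat x\in W$ is strong minimal, then $S[\hat x]=\{\hat x\}$. So $\hat x$ belongs to every dense subset of $W$.\eop

\head{Remark 2.1.} The large sets imitate Keisler's quantifier ``there exist uncountably many'' [12], and the operation $A\mapsto A^\sharp$ was suggested by Velleman's $\omega$-morasses [19]. Keisler's completeness theorem is the standard tool for transferring uncountable configurations in a Borel relation from a forcing extension back to the ground model; see [17, 13], where $F_\sigma$ relations containing uncountable squares but no perfect squares are also constructed. That transfer is the idea behind Theorem 2.1(I). The proof above uses none of these results.

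\head{Remark 2.2.} Condition (C$^*$) holds if every sequence in $W$ with $x_{n+1}\in S(x_n)$ has a lower bound. Indeed, given dense lower sets $U_n$, choose $x_n\in U_n$ with $x_{n+1}\in S[x_n]$. Either this sequence is eventually constant, or we may delete consecutive repetitions and take a lower bound. In both cases we get a point of $\bigcap_nU_n$.
\medskip

We now recover the scalar principles. The hypotheses of [15, Theorem 2.1], for a monotone $\eta:X\to[-\infty,+\infty]$ and $S(x_0)\ne\emptyset$, are these:

(A) $\inf\eta(S(x_0))$ is finite;

(B) if $x\in S(x_0)$, $\eta(x)$ is finite and $z_1\ne z_2$ lie in $S(x)$, then $\min\{\eta(z_1),\eta(z_2)\}<\eta(x)$;

(C) a sequence $(y_n)$ in $S(x_0)$ has a lower bound whenever
$$y_{n+1}\in S(y_n),\ \forall n,\quad\hbox{and}\quad\eta(y_{n+1})-\inf\eta(S(y_n))\to0.\eqno{(2.6)}$$
Condition (AQ) of [6] requires this only when $(\eta(y_n))$ is strictly decreasing.

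\stmt{Corollary 2.1.}{{\rm (see [15, Theorem 2.1] and [6, Theorem 3.4])} Assume {\rm (A)} and put $W=\{x\in S(x_0):\eta(x)<+\infty\}$.

{\rm (i)} {\rm (B)} implies {\rm (B$^*$)}, and {\rm (C)} implies {\rm (C$^*$)}. Hence {\rm (B)} and {\rm (C)} give a strong minimal point in $S(x_0)$.

{\rm (ii)} Under {\rm (AQ)}, $\eta$ is constant on $S[u]$ for some $u\in W$.}

{\bf Proof.} (i) The set $W$ is a nonempty lower set, and the first implication is clear. For the second, we may assume $S(x)\ne\emptyset$ for all $x\in W$, since a point with $S(x)=\emptyset$ lies in every dense set. Given dense lower sets $U_n$, choose $x_n\in U_n$ and $y_n\in S(x_n)$ such that $x_{n+1}\in S[y_n]$ and $\eta(y_n)<\inf\eta(S(x_n))+1/n$. Then $y_{n+1}\in S(y_n)$ and
$$0\le\eta(y_{n+1})-\inf\eta(S(y_n))\le\eta(y_n)-\inf\eta(S(x_n))<1/n.$$
So (2.6) holds, and a lower bound of $(y_n)$ belongs to every $U_n$.

(ii) Otherwise every point of $W$ is a descent point. In the construction above we can then also require $\eta(y_n)<\eta(x_n)$, so that $(\eta(y_n))$ is strictly decreasing. Thus (AQ) gives (C$^*$), which contradicts Theorem 2.1(I).\eop

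Both (C$^*$) and the shortness of $Z$ are exact.

\stmt{Theorem 2.2.}{{\rm (I)} If a nonempty lower set $W$ is not of second category, then there is a monotone $\eta:W\to(0,1]$ for which every point is a descent point.

{\rm (II)} For a Souslin scale $Z$, the following are equivalent:

{\rm (i)} $Z$ is short;

{\rm (ii)} no continuous map $h:K\to Z$ satisfies {\rm (2.4)};

{\rm (iii)} the conclusion of Theorem 2.1{\rm (I)} holds for every $W$ of second category and every $\eta:W\to Z$;

{\rm (iv)} whenever $W$ and $\eta:W\to Z$ satisfy {\rm (B$^*$)} and {\rm (C$^*$)}, $W$ contains a strong minimal point.}

{\bf Proof.} (I) Take dense lower sets $U_1,U_2,\dots$ with no common point. Let $n(x)$ be the least $n$ with $x\notin U_n$, and put $\eta(x)=1/n(x)$. This function is monotone. A finite intersection of dense lower sets is dense, so $S[x]$ contains a point $z$ of $U_1\cap\dots\cap U_{n(x)}$. Then $\eta(z)<\eta(x)$.

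(II) Lemma 2.2(ii) gives (i)$\Rightarrow$(ii). The proof of Theorem 2.1 gives (ii)$\Rightarrow$(iii)$\Rightarrow$(iv). Suppose that a family $(z_\alpha)_{\alpha<\omega_1}$ violates (i). Take $W=\omega_1$ with the reversed order and $\eta(\alpha)=z_\alpha$. Every $\alpha$ is a descent point, with $\alpha'=\alpha+1$, and (C$^*$) holds by Remark 2.2. There is no strong minimal point, so (iv) fails.\eop

The test (ii) shows that (A$^*$) often holds for purely topological reasons.

\stmt{Theorem 2.3.}{Let $Z$ be a Souslin space and $\le$ a quasi order which is a Borel subset of $Z\times Z$. If every set $\{z'\in Z:z'\le z\}$ is a $G_\delta$, then $Z$ is a short Souslin scale.}

{\bf Proof.} The strict part of $\le$ is Borel, so $Z$ is a Souslin scale. If it is not short, Theorem 2.2 gives a continuous $h$ satisfying (2.4). Consider the Borel set
$$R=\{(a,b)\in K\times K:\ h(b)\le h(a)\}.$$
We use the Kuratowski--Ulam theorem [11, Theorem 8.41]: a Borel subset of $K\times K$ is comeager iff comeager many of its vertical sections are comeager. For $a\in K_0$, the section $R_a$ is a $G_\delta$, and it is dense by Lemma 2.2(i). Hence $R$ is comeager, and so is $R\cap R^{-1}$. Thus, for some $c\in K$, the set $\{a:h(a)\le h(c)\le h(a)\}$ is comeager. By Lemma 2.2(iii), it contains points $b\lhd a$. Then $h(a)\le h(b)$, which contradicts (2.4).\eop

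For Polish $Z$, Theorem 2.3 can also be deduced from Kanovei's linearization theorem [10] and the absence of $\omega_1$-chains in Borel linear orders (see [7]). Taking $Z=X$ and the identity map in Theorem 2.1, we obtain a principle with no auxiliary function.

\stmt{Corollary 2.2.}{Let $\preceq$ be a Borel partial order on a Souslin space $X$ such that every $S(x)$ is a $G_\delta$. Then $S(x_0)$ contains a minimal point if and only if it is of second category in the sense of Definition 2.1.}

Here $G_\delta$ cannot be replaced by $F_\sigma$. On the Polish space $K_0$, the relation ``$b\lhd a$ or $b=a$'' is an $F_\sigma$ partial order. By Lemma 2.2(i), all decreasing sequences have lower bounds, but no point is minimal.

The first example below shows that (A$^*$) goes beyond scalarization, even if countably many real functions are used one after another.

\head{Example 2.1.} In the separable Fr\'echet space $Y=\mathbb R^{\mathbb Q}$, consider the lexicographic cone
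$$D=\{0\}\cup\bigcup_{q\in\mathbb Q}\{y:\ y(q)>0,\ y(r)=0\ \hbox{for all}\ r<q\}.$$
It is a pointed convex $F_\sigma$ cone, so the order $y-y'\in D$, written $y'\le_Dy$, makes $Y$ a Souslin scale.

This scale is short. Suppose that $(y_\alpha)_{\alpha<\omega_1}$ is strictly decreasing. Let $I$ be the set of $q\in\mathbb Q$ such that the restriction of $y_\beta$ to $(-\infty,q]$ is eventually constant in $\beta$. Since $I$ is countable, all these restrictions are constant from some $\alpha$ on. For $\beta>\alpha$, let $q_\beta$ be the least rational at which $y_\beta$ and $y_\alpha$ differ. Then $(q_\beta)$ is nonincreasing. A monotone real $\omega_1$-sequence is eventually constant, so $q_\beta=q$ for all large $\beta$. For these $\beta$, $y_\beta=y_\alpha$ on $(-\infty,q)$. Hence $y_\beta(q)$ is nonincreasing, and so eventually constant. Thus $q\in I$, although $y_\beta(q)\ne y_\alpha(q)$, a contradiction.

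On the other hand, there is no strictly increasing map of $Y$ into a lexicographic power $\mathbb R^\alpha$ with $\alpha<\omega_1$. Since $\alpha+1$ embeds in $\mathbb Q$, such a map would give a strictly increasing $g:\mathbb R^{\alpha+1}\to\mathbb R^\alpha$. This is excluded by a classical argument. We choose $s_\gamma\in\mathbb R^\gamma$, $\gamma\le\alpha$, each extending the earlier ones, such that $g(y)|\gamma$ is the same for all $y$ extending $s_\gamma$. At limit ordinals take unions. Given $s_\gamma$ with $\gamma<\alpha$, the sets
$$J_r=\{g(y)(\gamma):\ y\ \hbox{extends}\ (s_\gamma,r)\},\qquad r\in\mathbb R,$$
satisfy $\sup J_r\le\inf J_{r'}$ for $r<r'$. So all but countably many of them are singletons, and we put $s_{\gamma+1}=(s_\gamma,r)$ for such an $r$. In the end, $g$ is constant on the extensions of $s_\alpha$, which is impossible.
\medskip

The second example separates (C$^*$) from (C), and shows the role of the Souslin assumption.

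\head{Example 2.2.} Let $A\subset\omega_1$ be stationary with stationary complement. Let $X$ consist of the nonempty countable closed subsets of $\omega_1$ contained in $A$. Put $y\preceq x$ if $x$ is an initial segment of $y$. Baumgartner, Harrington and Kleinberg [1] proved that every countable intersection of dense lower subsets of $X$ is dense; see also [9, Chapter 23]. So Theorem 2.1(I) applies to every $S(x_0)$. The set $X$ has no minimal point. It has no uncountable chain, because the union of such a chain would be a closed unbounded subset of $A$.

No monotone function satisfies (A) and (C) at any $x_0$. Otherwise, by Corollary 2.1, it would be finite and constant on some $S[u]\subset S(x_0)$. By (C), all decreasing sequences in $S[u]$ would have lower bounds, and transfinite induction would give an uncountable chain.

Now let $Z$ be the set of all chains in $X$, ordered by reverse inclusion. It is a closed subset of $\{0,1\}^X$, its order is closed, and it is short. The map $\eta(x)=\{y:x\preceq y\}$ is monotone, and every point is a descent point. Thus both parts of Theorem 2.1 fail if ``Souslin'' is omitted, even for a closed partial order on a compact Hausdorff space.

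\head{Remark 2.3.} If all decreasing sequences in $W$ have lower bounds, then any short scale will do in Theorem 2.1. For if the descent points were dense, we could choose descent points $y_\beta\in\bigcap_{\alpha<\beta}S[y_\alpha']$ for all $\beta<\omega_1$, and the family $(\eta(y_\beta))$ would violate shortness. This is essentially the known case treated in [5]. By Example 2.2, that degree of generality in $Z$ is impossible under (C$^*$).

\section*{\large\bf 3. A general set-valued EVP without scalarization}

\hspace*{\parindent}We use the setting of [15, Section 3]. Let $X$ be a nonempty set, $Y$ a real linear space, $D\subset Y$ a convex cone and $f:X\to2^Y\setminus\{\emptyset\}$. Let $F_\lambda:X\times X\to2^D\setminus\{\emptyset\}$, $\lambda\in\Lambda\ne\emptyset$, have property TI. This means that for all $x_1,x_2,x_3$ and $\lambda$ there are $\mu,\nu$ with
$$F_\mu(x_1,x_2)+F_\nu(x_2,x_3)\subset F_\lambda(x_1,x_3)+D.$$
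By [14, Lemma 3.1], the relation
$$z\preceq x\quad\Longleftrightarrow\quad f(x)\subset f(z)+F_\lambda(z,x)+D,\ \ \forall\lambda\in\Lambda,$$
is a pre-order. Note that $z\preceq x$ implies $f(x)\subset f(z)+D$. Fix $x_0\in X$ with $S(x_0)\ne\emptyset$. From now on, category always refers to this pre-order.

\stmt{Theorem 3.1.}{Let $W\subset S(x_0)$ be a nonempty lower set. Let $Z$ be a quasi ordered set which is a short Souslin scale, and let $\eta:W\to Z$ satisfy:

{\rm (D$^*$)} if $x,z\in W$ and $f(x)\subset f(z)+D$, then $\eta(z)\le\eta(x)$;

{\rm (E$^*$)} if $x\in W$ and $S(x)$ contains two different points, then $\eta(z)<\eta(x)$ for some $z\in S(x)$.

\noindent Then $W$ is of second category if and only if there is $\hat x\in W$ such that

{\rm (a)} $f(x_0)\subset f(\hat x)+F_\lambda(\hat x,x_0)+D$ for all $\lambda\in\Lambda$;

{\rm (b)} for each $x\in X\setminus\{\hat x\}$ there is $\lambda\in\Lambda$ with $f(\hat x)\not\subset f(x)+F_\lambda(x,\hat x)+D$.}

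{\bf Proof.} By (D$^*$), $\eta$ is monotone, so (E$^*$) implies (B$^*$). Statements (a) and (b) say that $\hat x\in S(x_0)$ and $S(\hat x)\subset\{\hat x\}$. Apply Theorem 2.1(II).\eop

To obtain [15, Theorem 3.1], take $\eta(x)=\inf\xi(f(x))$ for the $D$-monotone function $\xi$ given there, and take $W$ as in Corollary 2.1. In the next theorem, no such function has to be supplied.

\stmt{Theorem 3.2.}{Let $Y$ be a topological vector space which is a Souslin space. Assume one of the following:

{\rm (V1)} $f(x)+D$ is closed for every $x\in S(x_0)$;

{\rm (V2)} $D$ is a $G_\delta$ and every $f(x)$ is a finite set;

{\rm (V3)} $D$ is Borel, $(Y,\le_D)$ is short and $f$ is single-valued;

{\rm (V4)} $X$ is a Souslin space, $Y$ is Polish, $f$ is a Borel map into the space ${\cal K}(Y)$ of nonempty compact sets with the Vietoris topology, and the epigraph $\{(x,y):y\in f(x)+D\}$ is a $G_\delta$ in $X\times Y$.

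\noindent Assume also that

{\rm (N)} if $x\in S(x_0)$ and $S(x)$ contains two different points, then $f(z)\not\subset f(x)+D$ for some $z\in S(x)$.

\noindent Then some $\hat x\in X$ satisfies {\rm (a)} and {\rm (b)} of Theorem 3.1 if and only if $S(x_0)$ is of second category.}

{\bf Proof.} Put $W=S(x_0)$. By (N) and Theorem 3.1, it suffices to find a quasi ordered short Souslin scale $Z$ and a map $\eta:W\to Z$ satisfying (D$^*$) and
$$f(x)\subset f(z)+D,\quad f(z)\not\subset f(x)+D\quad\Longrightarrow\quad\eta(z)<\eta(x).\eqno{(3.1)}$$

(V1) Let $N_1,N_2,\dots$ be the images of the members of a countable base under a continuous map of a Polish space onto $Y$. Every open subset of $Y$ is a union of some of the $N_n$. Take $Z=[0,1]$ and
$$\eta(x)=\sum\{2^{-n}:\ N_n\cap(f(x)+D)=\emptyset\}.$$
Then (D$^*$) is clear. In the situation of (3.1), take $y\in f(z)\setminus(f(x)+D)$. Some $N_n$ contains $y$ and misses the closed set $f(x)+D$. Hence $\eta(z)<\eta(x)$.

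(V2) Let $Z$ be the topological sum of the spaces $Y^n$, $n\ge1$. Put $a\le b$ if for every $j$ there is $i$ with $b_j-a_i\in D$. On each $Y^n\times Y^m$, this quasi order is a finite intersection of finite unions of $G_\delta$ sets. So it is a $G_\delta$ in $Z\times Z$, and Theorem 2.3 applies. Let $\eta(x)$ be any enumeration of $f(x)$. Then $\eta(z)\le\eta(x)$ iff $f(x)\subset f(z)+D$, which gives (D$^*$) and (3.1).

(V3) Take $Z=(Y,\le_D)$ and $\eta=f$.

(V4) Take $Z=X$, with $z\le x$ iff $f(x)\subset f(z)+D$, and let $\eta(x)=x$. Write the epigraph as $\bigcap_nG_n$ with $G_n$ open. By the tube lemma, the sets
$$O_n=\{(z,C)\in X\times{\cal K}(Y):\ \{z\}\times C\subset G_n\}$$
are open. We have $z\le x$ iff $(z,f(x))\in\bigcap_nO_n$. Thus each set $\{z:z\le x\}$ is a $G_\delta$. Since ${\cal K}(Y)$ has a countable base, each $O_n$ is a countable union of open rectangles, and so $\le$ is Borel. Theorem 2.3 applies again.\eop

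\section*{\large\bf 4. Set-valued EVPs where perturbations contain generalized distances}

\hspace*{\parindent}Let $X,Y,D$ and $f$ be as at the beginning of Section 3, and let $H\subset D$ be a nonempty convex set. Let $p:X\times X\to[0,+\infty)$ satisfy the following two conditions from [15, Definition 4.2]:

(q1) $p(x,z)\le p(x,y)+p(y,z)$;

(q3) $p(z,x)=p(z,y)=0$ implies $x=y$.

\noindent Weak $\tau$-functions and finite-valued p-, q- and r-distances are examples. For $s,t\ge0$ we have
$$sH+tH=(s+t)H\subset tH+D.\eqno{(4.1)}$$
Hence the single map $F(z,x)=p(x,z)H$ has property TI, and
$$S(x)=\{z\in X:\ f(x)\subset f(z)+p(x,z)H+D\}.$$
By (q3), if $S(x)$ contains two different points, then $p(x,z)>0$ for some $z\in S(x)$.

\stmt{Theorem 4.1.}{Let $S(x_0)\ne\emptyset$. Assume one of the following:

{\rm (G1)} for each $x\in S(x_0)$ there is $t>0$, depending on $x$, such that $f(x_0)\not\subset f(x)+tH+D$;

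{\rm (G2)} $Y$ is a Souslin topological vector space, one of {\rm (V1)--(V4)} holds, and $f(x)\not\subset f(x)+tH+D$ for all $x\in S(x_0)$ and $t>0$.

\noindent Then $S(x_0)$ is of second category if and only if there is $\hat x\in X$ such that

{\rm (a)} $f(x_0)\subset f(\hat x)+p(x_0,\hat x)H+D$;

{\rm (b)} $f(\hat x)\not\subset f(x)+p(\hat x,x)H+D$ for all $x\in X\setminus\{\hat x\}$.}

{\bf Proof.} Assume (G1). For $x\in S(x_0)$, put
$$\eta(x)=-\sup\{t\ge0:\ f(x_0)\subset f(x)+tH+D\}.$$
By (4.1) and (G1), the set in braces is a bounded interval containing $0$. So $\eta$ is real-valued, and it clearly satisfies (D$^*$). If $z\in S(x)$ and $f(x_0)\subset f(x)+tH+D$, then $f(x_0)\subset f(z)+(t+p(x,z))H+D$. Therefore
$$p(x,z)\le\eta(x)-\eta(z),\qquad\forall z\in S(x).\eqno{(4.2)}$$
This gives (E$^*$), and Theorem 3.1 applies with $W=S(x_0)$.

Assume (G2). Let $x\in S(x_0)$, $z\in S(x)$ and $p(x,z)>0$. If $f(z)\subset f(x)+D$, then $f(x)\subset f(x)+p(x,z)H+D$, which is excluded. So (N) holds, and Theorem 3.2 applies.\eop

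\head{Remark 4.1.} Theorem 4.1 contains the variational conclusions (a) and (b) of [15, Theorems 4.1 and 4.2]. Assumptions (B1) and (B2) there provide a linear functional $\xi$, nonnegative on $D$, with $\alpha=\inf\xi(H)>0$ and $m=\inf\xi(f(S(x_0)))>-\infty$. Fix $y_0\in f(x_0)$. For $x\in S(x_0)$, the inclusion $f(x_0)\subset f(x)+tH+D$ forces $t\le(\xi(y_0)-m)/\alpha$. So (G1) holds and $\eta$ is bounded. By (4.2), every decreasing sequence in $S(x_0)$ satisfies $p(x_n,x_k)\to0$ as $k>n\to\infty$. For an r-distance, such a sequence is Cauchy. The completeness and dynamical closedness assumed in [15] then give it a lower bound, and Remark 2.2 applies. For other relaxations of boundedness and separation, under sequential hypotheses, see [6, 16].
\medskip

We end with a case whose hypotheses can be checked directly. As in [15], $S(x)$ is dynamically closed if it contains the limits of all sequences $(x_n)\subset S(x)$ with $S(x_{n+1})\subset S(x_n)$ for every $n$.

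\stmt{Corollary 4.1.}{Let $Y$ be a Souslin topological vector space, let {\rm (V2)} or {\rm (V3)} hold, and let $0\notin H+D$. Let $X$ be a topological space and $S(x_0)\ne\emptyset$. Suppose that every decreasing sequence in $S(x_0)$ has a convergent subsequence, and that $S(x)$ is dynamically closed for all $x\in S(x_0)$. Then some $\hat x\in X$ satisfies {\rm (a)} and {\rm (b)} of Theorem 4.1.}

{\bf Proof.} Suppose that $f(x)\subset f(x)+tH+D$ with $t>0$. Choose $g:f(x)\to f(x)$ with $y-g(y)\in tH+D$ for all $y\in f(x)$. As $f(x)$ is finite, $g$ has a cycle, say of length $k$. Summing along it and using (4.1), we get $0\in ktH+D$. Hence $0\in H+D$, a contradiction. Thus (G2) holds.

Let $(x_n)\subset S(x_0)$ satisfy $x_{n+1}\in S(x_n)$, and let a subsequence converge to $u$. For each $n$, a tail of this subsequence lies in $S(x_n)$. By dynamical closedness, $u\in S(x_n)$. So $S(x_0)$ is of second category by Remark 2.2, and Theorem 4.1 applies.\eop

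In Corollary 4.1, the condition $0\notin{\rm cl}(H+D)$ of [15] is reduced to $0\notin H+D$, and no lower bound is imposed on $f$. The corollary covers the cone of Example 2.1, as well as spaces such as $L^r[0,1]$, $0<r<1$, which have no nonzero continuous linear functional.

\bigskip
\noindent{\bf References}
\begin{description}
\small
\item{[1]} J. E. Baumgartner, L. A. Harrington, E. M. Kleinberg, Adding a closed unbounded set, J. Symbolic Logic, 41 (1976), 481-482.

\item{[2]} V. I. Bogachev, Measure Theory, Vol. II, Springer, Berlin, 2007.

\item{[3]} H. Br\'ezis, F. E. Browder, A general principle on ordered sets in nonlinear functional analysis, Adv. Math., 21 (1976), 355-364.

\item{[4]} I. Ekeland, On the variational principle, J. Math. Anal. Appl., 47 (1974), 324-353.

\item{[5]} F. Flores-Baz\'an, C. Guti\'errez, V. Novo, A Br\'ezis-Browder principle on partially ordered spaces and related ordering theorems, J. Math. Anal. Appl., 375 (2011), 245-260.

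\item{[6]} A. H. Hamel, C. Z\u{a}linescu, Minimal element theorems revisited, arXiv:1805.12193.

\item{[7]} L. Harrington, D. Marker, S. Shelah, Borel orderings, Trans. Amer. Math. Soc., 310 (1988), 293-302.

\item{[8]} R. Haydon, Baire trees, bad norms and the Namioka property, Mathematika, 42 (1995), 30-42.

\item{[9]} T. Jech, Set Theory, third edition, Springer, Berlin, 2003.

\item{[10]} V. Kanovei, When a partial Borel order is linearizable, Fund. Math., 155 (1998), 301-309.

\item{[11]} A. S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

\item{[12]} H. J. Keisler, Logic with the quantifier ``there exist uncountably many'', Ann. Math. Logic, 1 (1970), 1-93.

\item{[13]} W. Kubi\'s, B. Vejnar, Covering an uncountable square by countably many continuous functions, arXiv:0710.1402.

\item{[14]} J. H. Qiu, A pre-order principle and set-valued Ekeland variational principle, arXiv:1311.4951.

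\item{[15]} J. H. Qiu, A revised pre-order principle and set-valued Ekeland variational principle, arXiv:1405.1522.

\item{[16]} J. H. Qiu, Ekeland variational principles with set-valued objective functions and set-valued perturbations, arXiv:1708.05126.

\item{[17]} S. Shelah, Borel sets with large squares, Fund. Math., 159 (1999), 1-50.

\item{[18]} M. Turinici, Gauge Brezis-Browder principles and dependent choice, arXiv:1302.5415.

\item{[19]} D. Velleman, $\omega$-morasses, and a weak form of Martin's axiom provable in ZFC, Trans. Amer. Math. Soc., 285 (1984), 617-627.
\end{description}
\end{document}
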